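# Necessary and Sufficient Optimality Conditions for Quadratically Constrained Quadratic Programs in Separable Hilbert Spaces, for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuous quadratic function on a separable Hilbert space under finitely many continuous quadratic inequality constraints, convex or not. We prove that, for almost every right-hand side of the constraints, a feasible point is a local solution if and only if it has a Lagrange multiplier for which the Hessian of the Lagrangian is nonnegative on one explicit subspace. No constraint qualification, coercivity or compactness is assumed, the solution need not be strict, and the objective is not perturbed. The subspace can be larger than the classical one, and an example with three convex constraints shows that this enlargement is needed. Neither separability nor the exceptional null set can be removed.

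## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space. For $u\in\mathbb R^m$ we consider the problem

$$
\begin{aligned}
&\min\ f(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\\
&\text{s.t. } g_i(x):=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle\le u_i,\quad i=1,\dots,m,
\end{aligned}\tag{$P_u$}
$$

where $Q,Q_i$ are arbitrary bounded self-adjoint operators and $c,c_i\in\mathcal H$.

For linear constraints, Majthay [17] and Contesse [7] proved that the first- and second-order necessary conditions are also sufficient for local optimality. The Hilbert space version is [4, Theorem 3.130]; see also Borwein [5]. Dong [8] obtained the same characterization for convex quadratic constraints. He assumes the Mangasarian–Fromovitz condition and a hypothesis (H), which requires $\langle h,Q_ih\rangle=0$ for every critical direction $h$ tangent to an active constraint $i$. Thus (H) excludes the effect of curvature, and it can fail for every $u$, as it does for the data of [8, Example 4.3].

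With curved constraints, exact conditions are known for special classes. See [18, 20] for local solutions in $\mathbb R^n$ under one or two constraints, and [3, 11] for global solutions in Hilbert spaces. The general theory [4] leaves a gap: a nonnegativity condition on the Hessian is necessary, while the sufficient conditions ask for coercivity, or for positivity and the Legendre property. In finite dimensions, Spingarn and Rockafellar [19] showed that the gap disappears for almost every simultaneous perturbation of $u$ and $c$; see also [9]. Their argument makes all solutions nondegenerate by means of Sard's theorem, which fails for polynomial maps on $\ell^2$ [13, 15].

Our aim is to close the gap for any number of constraints while keeping $f$ and $g_1,\dots,g_m$ fixed. Degenerate and nonisolated solutions may then occur for all $u$. Write $Q(\lambda)=Q+\sum_i\lambda_iQ_i$, and let $I$ be the set of constraints active at $x$. Theorem 4.1 states that, **for almost every $u$, a feasible point $x$ is a local solution of $(P_u)$ if and only if it has a Lagrange multiplier $\lambda$ such that**

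$$
\langle h,Q(\lambda)h\rangle\ge0\quad\text{whenever}\quad
\big(\langle Q_ix+c_i,h\rangle\big)_{i\in I}\in\operatorname{span}\big\{(\langle k,Q_ik\rangle)_{i\in I}:Q(\lambda)k=0\big\}.\tag{S}
$$

So the curvature of the constraints enters through its values on the kernel of $Q(\lambda)$. If this kernel is finite-dimensional, then for almost every $u$ the span may be replaced by $\{0\}$ (Corollary 4.2). In general it may not (Example 4.4).

Section 2 fixes the notation and proves two lemmas on convex functions. Section 3 establishes the existence of multipliers and describes how they vary with $u$. The main theorem and the examples are in Section 4, and Section 5 sums up.

## 2. Notations and preliminary results

Put $g=(g_1,\dots,g_m)$ and $q(h)=(\frac12\langle h,Q_ih\rangle)_{i=1}^m$, so that
$$g(x+h)=g(x)+g'(x)h+q(h).$$
The Lagrangian is $L(x,\lambda)=f(x)+\lambda\cdot g(x)$. We write $P_N$ for the orthogonal projection onto $N$ and $\operatorname{vol}$ for Lebesgue measure. "Null in an affine subspace" refers to the Lebesgue measure of that subspace, which is counting measure for a point. A *Souslin set* is a continuous image of a Borel subset of a Polish space. Souslin subsets of $\mathbb R^m$ are Lebesgue measurable.

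**Definition 2.1.** The *index* of a quadratic form, or of its operator, is the supremum of the dimensions of the subspaces on which it is negative definite. A pair $(x,\lambda)\in\mathcal H\times\mathbb R^m$ is *stationary* if $\nabla_xL(x,\lambda)=0$; its index is that of $Q(\lambda)$. If moreover $x$ is feasible, $\lambda\ge0$, and $\lambda_i=0$ for the inactive constraints, then $\lambda$ is a *Lagrange multiplier* at $x$.

For stationary pairs $(x,\lambda)$, $(x',\lambda')$ and any $y\in\mathcal H$,

$$L(y,\lambda)=L(x,\lambda)+\tfrac12\langle y-x,Q(\lambda)(y-x)\rangle,\tag{2.1}$$

$$Q(\lambda)(x'-x)=-g'(x')^*(\lambda'-\lambda).\tag{2.2}$$

For the rest of this section, $\Psi:\mathbb R^m\to\mathbb R$ is convex and of class $C^1$. Define
$$D_p(\xi)=\Psi(p+\xi)-\Psi(p)-\nabla\Psi(p)\cdot\xi,\qquad S_\delta(p)=\{p+\xi:D_p(\xi)\le\delta\}.$$
The *faces* $F(p)=S_0(p)=\{p':\nabla\Psi(p')=\nabla\Psi(p)\}$ form a partition of $\mathbb R^m$ into closed convex sets. The next proof adapts the cap covering argument of Ewald, Larman and Rogers [10].

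**Lemma 2.2.** *Let $A$ be measurable, $\Omega$ a closed cube, and $\delta,\eta>0$. The set $E$ of points $p\in A\cap\Omega$ with*
$$\operatorname{vol}(A\cap S_\delta(p)\cap\Omega)\le\eta\operatorname{vol}(S_\delta(p)\cap\Omega)\tag{2.3}$$
*has measure at most $(8m+8)^m\eta\operatorname{vol}\Omega$.*

*Proof.* Put $\delta'=\delta/(4m+4)$ and $K_p=S_{\delta'}(p)\cap\Omega$. A homothety centered at $p$ gives $\operatorname{vol}(S_\delta(p)\cap\Omega)\le(4m+4)^m\operatorname{vol}K_p$. Let $z_p$ be the centroid of the convex body $K_p$, let $K_p^\circ=\frac12(z_p+K_p)$, and let $\ell_p$ be the affine function tangent to $\Psi$ at $p$.

Suppose that $y\in K_p^\circ\cap K_{p'}^\circ$. The affine function $a=\ell_p+\delta'-\ell_{p'}$ satisfies $a\ge\Psi-\ell_{p'}\ge0$ on $K_p$, and $a(y)\le2\delta'$. Hence $a(z_p)\le4\delta'$. By Minkowski's theorem on centroids, $z_p-\frac1m(p-z_p)\in K_p$. Therefore $a(p)\le(m+1)a(z_p)\le\delta$, and so $p\in S_\delta(p')$.

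Choose a maximal family of points $p_j\in E$ whose sets $K_{p_j}^\circ$ are disjoint. It is countable, and the sets $A\cap S_\delta(p_j)\cap\Omega$ cover $E$. Consequently
$$\operatorname{vol}E\le\eta(8m+8)^m\sum_j\operatorname{vol}K^\circ_{p_j}\le\eta(8m+8)^m\operatorname{vol}\Omega.\qquad\square$$

Parts (i) and (ii) of the following lemma are known from Caravenna and Daneri [6] and Larman [14]. We include short proofs.

**Lemma 2.3.** *There is a constant $\Lambda$, depending only on $m$, such that almost every point $p$ of a measurable set $A$ has the following properties.*

(i) *$A\cap F(p)$ is not null in the affine hull of $F(p)$.*

(ii) *$p$ lies in the relative interior of $F(p)$.*

(iii) *For every integer $T\ge2$ there are a cube $\Omega$ with $p\in\operatorname{int}\Omega$ and a set $J\subset\mathbb N$ of upper density greater than $2/3$ such that, with $S^j=S_{T^{-j}}(p)\cap\Omega$,*
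$$\sup_{S^j}|a|\le\Lambda\sup_{A\cap S^j}|a|\quad\text{for all } j\in J \text{ and all affine functions } a.$$

*Proof.* (i) By inner regularity we may take $A$ compact. Choose a cube $\Omega$ with $A\subset\operatorname{int}\Omega$, and let $p\in A$ violate (i). Put $F=F(p)\cap\Omega$, $k=\dim F=\dim F(p)$ and $S=S_\delta(p)\cap\Omega$. Let $P$ be the orthogonal projection onto the affine hull of $F$.

Each fiber $\Sigma$ of $P|_S$ satisfies $\frac12(F+\Sigma)\subset S$, so $\operatorname{vol}_kF\cdot\operatorname{vol}_{m-k}\Sigma\le2^m\operatorname{vol}S$. Thus
$$\frac{\operatorname{vol}(A\cap S)}{\operatorname{vol}S}\le2^m\,\frac{\operatorname{vol}_kP(A\cap S)}{\operatorname{vol}_kF}.$$
As $\delta\downarrow0$, the compact sets $P(A\cap S)$ decrease to $A\cap F$, and the right side tends to zero. So for each $\eta$, inequality (2.3) holds at $p$ for all small $\delta$. By Lemma 2.2 and Fatou's lemma, such points form a null set.

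(ii) The set $A_0$ of points violating (ii) is the projection of the Borel set
$$\{(p,\xi):D_p(\xi)=0,\ D_p(-\xi/j)>0\text{ for all }j\ge1\},$$
so it is measurable. It meets each face in the relative boundary of that face. By (i), $A_0$ is null.

(iii) Define $\eta$ by $(8m+8)^m\eta=1/6$. For a dyadic cube $\Omega$ and $p\in A\cap\Omega$, let $\beta_\Omega(p)$ be the lower density of the set of $j$ for which (2.3) holds with $\delta=T^{-j}$. Lemma 2.2 and Fatou's lemma give $\int\beta_\Omega\le\frac16\operatorname{vol}\Omega$.

Consider the points $p\in A$ such that $\beta_\Omega(p)\ge1/3$ for every dyadic cube containing $p$. They fill at most half of each dyadic cube, so they form a null set. We discard them, together with the boundaries of all dyadic cubes. For each remaining $p$, choose $\Omega\ni p$ with $\beta_\Omega(p)<1/3$, and let $J$ be the set of $j$ for which (2.3) fails.

Let $j\in J$. Normalize $a$ so that $\sup_{S^j}|a|=a(y)=1$ for some $y\in S^j$, and suppose that $\theta=\sup_{A\cap S^j}|a|<1$. The homothety with center $y$ and ratio $r=(1-\theta)/(1+\theta)$ maps $S^j\cap\{a\ge-\theta\}$ into $S^j\cap\{a\ge\theta\}$. Therefore
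$$\eta\operatorname{vol}S^j<\operatorname{vol}(S^j\cap\{|a|\le\theta\})\le(1-r^m)\operatorname{vol}S^j\le2m\theta\operatorname{vol}S^j.$$
So we can take $\Lambda=2m/\eta$. $\square$

## 3. First-order optimality conditions

For $n\ge1$, let $\mathcal S_n$ be the Borel set of stationary pairs $(x,\lambda)$ such that
$$\|g'(x)\|<n,\qquad\langle h,Q(\lambda)h\rangle\ge-n\|Q(\lambda)h\|^2\quad\text{for all }h\in\mathcal H.$$
The second condition says that $Q(\lambda)$ has no spectrum in $(-1/n,0)$. Hence every stationary pair of finite index belongs to some $\mathcal S_n$. We describe a nonempty $\mathcal S_n$ by a version of Minty's parametrization of monotone sets.

**Lemma 3.1.** *Put $\rho=n^3+2$ and $\pi(x,\lambda)=\rho\lambda-g(x)$. There is a convex function $\Psi$ on $\mathbb R^m$, with Lipschitz gradient, such that for $(x,\lambda)\in\mathcal S_n$ and $p=\pi(x,\lambda)$,*
$$\nabla\Psi(p)=\lambda,\qquad\Psi(p)=f(x)+\tfrac\rho2|\lambda|^2,\tag{3.1}$$
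$$D_p(\xi)\le\sup_{(x',\lambda')\in\mathcal S_n}\big\{(\lambda'-\lambda)\cdot\xi-\tfrac12|\lambda'-\lambda|^2\big\}\quad\text{for all }\xi.\tag{3.2}$$
*If also $(x',\lambda')\in\mathcal S_n$, $p'=\pi(x',\lambda')$ and $h=x'-x$, then*
$$D_p(p'-p)=\tfrac12\langle h,Q(\lambda)h\rangle+\tfrac\rho2|\lambda'-\lambda|^2\ge|\lambda'-\lambda|^2.\tag{3.3}$$

*Proof.* By (2.1) and (2.2), any two pairs in $\mathcal S_n$ satisfy
$$L(x',\lambda)-L(x,\lambda)=\tfrac12\langle h,Q(\lambda)h\rangle\ge-\tfrac{n^3}2|\lambda'-\lambda|^2.\tag{3.4}$$
Define
$$\Theta(z)=\sup_{(x',\lambda')\in\mathcal S_n}\big\{\lambda'\cdot z+L(x',\lambda')-\tfrac{\rho-1}2|\lambda'|^2\big\}.$$
At $z=p-\lambda$, the expression in braces equals
$$f(x)+\tfrac{\rho-1}2|\lambda|^2-\big[L(x,\lambda')-L(x',\lambda')\big]-\tfrac{\rho-1}2|\lambda'-\lambda|^2.$$
By (3.4) with the pairs exchanged, this is at most $f(x)+\frac{\rho-1}2|\lambda|^2-\frac12|\lambda'-\lambda|^2$, with equality for $(x',\lambda')=(x,\lambda)$. Thus $\Theta$ is proper, closed and convex, and $\lambda\in\partial\Theta(p-\lambda)$.

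Let $\Psi(y)=\min_z\{\Theta(z)+\frac12|y-z|^2\}$ be the Moreau envelope of $\Theta$. It is convex with Lipschitz gradient. For $y=p$ the minimum is attained at $z=p-\lambda$, which gives (3.1). Taking $y=p+\xi$ and $z=p-\lambda+\xi$ gives (3.2). Finally, (3.3) follows from (3.1) and (3.4). $\square$

In particular, on $\mathcal S_n$ both $f(x)$ and
$$g(x)=\Gamma(p):=\rho\nabla\Psi(p)-p$$
are locally Lipschitz functions of $p\in\mathbb R^m$.

Part (b) of the next lemma is a form of the index principle of Agrachev and Sarychev [1] and Arutyunov [2].

**Lemma 3.2.** *Let $G$ be a continuous quadratic map from a separable Hilbert space to $\mathbb R^r$. Call $x$ singular if, for some $\mu\ne0$, the function $\mu\cdot G$ has zero derivative at $x$ and a Hessian of finite index.*

(a) *The values of $G$ at singular points form a null set.*

(b) *If $x$ is not singular and $U$ is a neighborhood of $x$, then $G(x)\in\operatorname{int}G(U\cap(x+Y))$ for some finite-dimensional subspace $Y$.*

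(c) *If $U$ is open, almost every point of $G(U)$ has a preimage in $U$ at which $G'$ is onto.*

*Proof.* (a) Divide $\mu$ by some $|\mu_i|\ne0$. This gives a stationary pair of finite index, with $\pm G_i$ as objective and the other components as constraints. By Lemma 3.1, the corresponding values of $G$ lie in countably many locally Lipschitz images of $\mathbb R^{r-1}$. For $r=1$ there is at most one critical value, by (2.1) and (2.2).

(b) Suppose that no such $Y$ exists. Fix a finite-dimensional $Y$ and take $v_j\to G(x)$ outside $G(U\cap(x+Y))$. Let $y_j$ minimize $|G(y)-v_j|+\|y-x\|^4$ over a closed ball of $x+Y$ centered at $x$ and contained in $U$. Then $y_j\to x$. We may assume that the unit vectors $\mu_j$ in the direction of $G(y_j)-v_j$ converge to some $\mu$.

The first-order condition at $y_j$ gives $\mu\cdot G'(x)|_Y=0$ in the limit. The second-order condition gives
$$\mu_j\cdot G''(h,h)\ge-12\|y_j-x\|^2\|h\|^2\quad\text{for }h\in Y\cap\ker G'(y_j),$$
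so $\mu\cdot G''$ has index at most $r$ on $Y$. The unit vectors $\mu$ with these two properties form a nonempty compact set, which decreases as $Y$ increases. A vector common to all these sets shows that $x$ is singular.

(c) Let $E$ be the set of points of $G(U)$ that have no preimage in $U$ which is singular or at which $G'$ is onto. By (b), near each of its points $E$ consists of critical values of some $G|_{x+Y}$. So $E$ is null by the finite-dimensional Sard theorem. Now use (a). $\square$

**Theorem 3.3.** *For almost every $u$, each local solution of $(P_u)$ has a Lagrange multiplier $\lambda$ such that $Q(\lambda)$ has finite index.*

*Proof.* Let $x$ be a local solution with active set $I$. Introduce slack variables $s_0,s_i\in\ell^2$ and put
$$G(y,s)=\big(f(y)+\|s_0\|^2,\ (g_i(y)+\|s_i\|^2)_{i\in I}\big).$$
Near $(x,0)$ this map omits the values $(f(x)-\varepsilon,u_I)$ with $\varepsilon>0$. By Lemma 3.2(b), $(x,0)$ is singular, with a vector $(\mu_0,\mu_I)$. The slack spaces are infinite-dimensional, so finiteness of the index forces $(\mu_0,\mu_I)\ge0$.

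If $\mu_0=0$, then $u_I$ lies in the null set given by Lemma 3.2(a) for $g_I=(g_i)_{i\in I}$. Otherwise $\mu_I/\mu_0$, extended by zeros, is the required multiplier. $\square$

We next study how stationary pairs vary with $u$. Fix a countable base of open balls in $\mathcal H$.

**Definition 3.4.** Let $\mathcal K\subset\mathcal S_n$ be a Souslin set. For a basic ball $U$, put
$$A_U=\{\pi(x',\lambda'):(x',\lambda')\in\mathcal K,\ x'\in U\}.$$
A pair $(x,\lambda)\in\mathcal K$, with $p=\pi(x,\lambda)$, is *typical for $\mathcal K$* if:

- $\nabla\Psi$ is differentiable at $p$, and $\Gamma'(p)$ is invertible;
- for every basic ball $U\ni x$, the point $p$ is a density point of $A_U$ and has properties (i)–(iii) of Lemma 2.3 with $A=A_U$.

*The values $g(x)$ at the nontypical pairs of $\mathcal K$ form a null set.* Indeed, the sets $A_U$ are measurable. By the theorems of Rademacher and Lebesgue and by Lemma 2.3, all requirements except invertibility hold outside a null set of points $p$. The Lipschitz map $\Gamma$ preserves null sets, and $\Gamma(\{\det\Gamma'=0\})$ is null by the area formula.

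For a stationary pair $(x,\lambda)$ we shall use the notation
$$u=g(x),\quad B=g'(x),\quad\bar Q=Q(\lambda),\quad X=\ker\bar Q,\quad N=BX+\operatorname{span}q(X).\tag{3.5}$$
Thus $u+N$ is the affine hull of $g(x+X)$.

**Lemma 3.5.** *Let $(x,\lambda)$ be typical for $\mathcal K$.*

(a) *The affine hull of $F(p)$ is $p+N$. For every neighborhood $U$ of $x$, the set $\{g(x'):x'\in U,\ (x',\lambda)\in\mathcal K\}$ is not null in $u+N$.*

(b) *There is a symmetric matrix $M$ with the following property. For every $w\in\mathbb R^m$ there are pairs $(x_t,\lambda_t)\in\mathcal K$, $t>0$, such that, as $t\downarrow0$, we have $h_t:=x_t-x\to0$ and*
$$g(x_t)=u+tw+o(t),\qquad\lambda_t=\lambda-tMw+o(t),\tag{3.6}$$
$$\langle h_t,\bar Qh_t\rangle=t^2\,w\cdot Mw+o(t^2),\qquad\langle h_t,Q(\lambda_t)h_t\rangle=t^2\,w\cdot Mw+o(t^2).\tag{3.7}$$

*Proof.* (a) For a basic ball $U\ni x$, the set $A_U\cap F(p)$ consists of the points $\rho\lambda-g(x')$ with $x'\in U$ and $(x',\lambda)\in\mathcal K$. Here $x'\in x+X$ by (2.2), so these points lie in $p+N$. By Lemma 2.3(i), the affine hull of $F(p)$ is contained in $p+N$.

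Conversely, $(x+k,\lambda)\in\mathcal S_n$ for all small $k\in X$, so $p-Bk-q(k)\in F(p)$. Using both $k$ and $-k$ gives the opposite inclusion. The second assertion now follows from Lemma 2.3(i).

(b) The matrix $\Psi''(p)$ is symmetric and commutes with $\Gamma'(p)=\rho\Psi''(p)-\mathrm{Id}$. Hence $M=-\Psi''(p)\Gamma'(p)^{-1}$ is symmetric.

Put $\xi=\Gamma'(p)^{-1}w$. By density, $\operatorname{dist}(p+t\xi,A_U)=o(t)$ for every basic $U\ni x$. Letting $U$ shrink slowly as $t\downarrow0$, we obtain pairs in $\mathcal K$ with $x_t\to x$ and $p_t=\pi(x_t,\lambda_t)=p+t\xi+o(t)$. This gives (3.6).

Both $2D_p(p_t-p)$ and $2D_{p_t}(p-p_t)$ equal $t^2\xi\cdot\Psi''(p)\xi+o(t^2)$. Since
$$\xi\cdot\Psi''(p)\xi-\rho|\Psi''(p)\xi|^2=w\cdot Mw,$$
(3.7) follows from (3.3). $\square$

Lemma 3.5 gives no rate for $h_t\to0$. We therefore cannot simply neglect the quadratic term in $Bh_t+q(h_t)=tw+o(t)$. The next theorem shows that, along a sequence, it is negligible in the directions that matter.

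**Theorem 3.6.** *Let $(x,\lambda)$ be typical for $\mathcal K$. Define the seminorm $|h|_\lambda=\langle h,|\bar Q|h\rangle^{1/2}$ and the subspace*
$$R=\{\mu\in N^\perp:\ h\mapsto\mu\cdot Bh\text{ is continuous for }|\cdot|_\lambda\}.$$
*Then, for every $w$, the pairs of Lemma 3.5(b) satisfy*
$$\liminf_{t\downarrow0}\,|P_Rq(h_t)|/t=0.\tag{3.8}$$
*Moreover,*
$$B\mathcal H+N=\mathbb R^m.\tag{3.9}$$

*Proof.* By Lemma 3.5(a), $D_p>0$ on $N^\perp\setminus\{0\}$. Hence the convex sets $Z_\delta=\{\zeta\in N^\perp:D_p(\zeta)\le\delta\}$ are compact and shrink to $\{0\}$ as $\delta\downarrow0$. Put
$$W(\delta)=\max\{|P_R\zeta|:\zeta\in Z_\delta\}.$$
In Steps 1 and 2, let $(x',\lambda')\in\mathcal S_n$, $h=x'-x$ and $p'=\pi(x',\lambda')$, and suppose that $D_p(p'-p)\le\delta$.

*Step 1.* By (3.3) and (2.2),
$$|\lambda'-\lambda|^2\le\delta,\qquad\|\bar Qh\|^2\le n^2\delta,\qquad\langle h,\bar Qh\rangle\le2\delta.\tag{3.10}$$
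The spectral condition defining $\mathcal S_n$ gives $|\bar Q|\le\bar Q+2n\bar Q^2$, so $|h|_\lambda^2\le2\rho\delta$. Now $p'-p=\rho(\lambda'-\lambda)-Bh-q(h)$, and $P_RB$ is continuous for $|\cdot|_\lambda$. Hence
$$|P_R(p'-p)|\le C\sqrt\delta+|P_Rq(h)|,\tag{3.11}$$
with $C$ independent of $\delta$ and of $(x',\lambda')$.

*Step 2.* We claim that for every $T\ge1$ there is $\varepsilon_T>0$, independent of $\delta$ and of $(x',\lambda')$, such that
$$|P_Rq(h)|\le\frac\rho T\,W(T\delta)\quad\text{if }\|h\|\le\varepsilon_T.\tag{3.12}$$
Take any $(x'',\lambda'')\in\mathcal S_n$, and put $\nu=\lambda''-\lambda$ and $b=\sum_i\|Q_i\|^2$. By (3.10),
$$
\begin{aligned}
-2\nu\cdot q(h)&=\langle h,\bar Qh\rangle-\langle h,Q(\lambda'')h\rangle\\
&\le2\delta+n\|Q(\lambda'')h\|^2\le2\rho\delta+2nb\,|\nu|^2\|h\|^2.
\end{aligned}
$$
Let $\tau=2T/\rho$. If $\tau nb\|h\|^2\le\frac12$, then (3.2) gives
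$$D_p(-\tau q(h))\le\tau\rho\delta=2T\delta.$$
Since $p$ is in the relative interior of $F(p)$, we also have $D_p(\tau P_Nq(h))=0$ when $\|h\|$ is small. By convexity, the midpoint $-\frac\tau2P_{N^\perp}q(h)$ belongs to $Z_{T\delta}$. As $R\subset N^\perp$, this proves (3.12).

*Step 3.* We show that
$$\liminf_{\delta\downarrow0}W(\delta)/\sqrt\delta<\infty.\tag{3.13}$$
Choose an integer $T\ge2$ with $\Lambda\rho\le\frac12T^{1/4}$, and a basic ball $U\ni x$ of diameter at most $\varepsilon_T$. Take $\Omega$ and $J$ from Lemma 2.3(iii) for $A_U$, and put $\delta_j=T^{-j}$. For large $j$ we have $p+Z_{\delta_j}\subset S^j$.

Apply Lemma 2.3(iii) to the functions $y\mapsto\mu\cdot(y-p)$, where $\mu\in R$ and $|\mu|\le1$. Together with (3.11) and (3.12), this gives, for large $j\in J$,
$$W(\delta_j)\le\Lambda C\sqrt{\delta_j}+\frac{\Lambda\rho}T\,W(\delta_{j-1}).$$
Thus $\omega_j=W(\delta_j)/\sqrt{\delta_j}$ satisfies
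$$\omega_j\le\Lambda C+\tfrac12T^{-1/4}\omega_{j-1}\quad\text{for large }j\in J.$$
Since $W$ is nondecreasing, we also have $\omega_j\le T^{1/2}\omega_{j-1}$ for all $j$.

Suppose that $\omega_j\to\infty$. Then $\omega_j\le T^{-1/4}\omega_{j-1}$ for large $j\in J$, and hence
$$\log_T\omega_k\le\text{const}+\tfrac12k-\tfrac34\,\#(J\cap[1,k]).$$
The upper density of $J$ exceeds $2/3$, so the right side tends to $-\infty$ along a subsequence. This contradiction proves (3.13).

*Step 4.* By (3.13) there are numbers $\sigma_k\downarrow0$ with $W(\sigma_k)\le C_1\sqrt{\sigma_k}$. Given $w$, we have $D_p(p_t-p)\le C_2t^2$ for small $t$, with some $C_2>0$. Fix any $T\ge1$ and define $t_k>0$ by $C_2Tt_k^2=\sigma_k$. For large $k$, (3.12) yields
$$|P_Rq(h_{t_k})|\le\frac\rho T\,W(\sigma_k)\le\rho\,C_1\sqrt{C_2/T}\;t_k.$$
Since $T$ is arbitrary, (3.8) follows.

Finally, let $\mu\perp B\mathcal H+N$. Then $\mu\in R$. For $w=\mu$, (3.6) gives $\mu\cdot q(h_t)=t|\mu|^2+o(t)$. By (3.8), $\mu=0$, which proves (3.9). $\square$

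## 4. Second-order optimality conditions

We now prove the main result. The sufficiency part compares $Q(\lambda)$ with the matrix $M$, which plays the role of the Hessian of the value function. For smooth branches of critical points, such comparisons are classical in stability theory [12, 16].

**Theorem 4.1.** *Let $\mathcal H$ be a separable real Hilbert space and let $f,g_1,\dots,g_m$ be as in $(P_u)$. There is a null set $Z\subset\mathbb R^m$ such that, for every $u\notin Z$, a feasible point $x$ is a local solution of $(P_u)$ if and only if it has a Lagrange multiplier $\lambda$ satisfying* (S).

*Proof.* Neither property involves the inactive constraints, and the equivalence is clear when no constraint is active. There are finitely many possible active sets, so it suffices to treat the points with $g(x)=u$.

We use the notation (3.5). Adding an element of $X$ to $h$ does not change $\langle h,\bar Qh\rangle$. Therefore (S) is equivalent to
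$$\langle h,\bar Qh\rangle\ge0\quad\text{for all }h\in\mathcal T:=\{h:Bh\in N\}.\tag{4.1}$$

We use two countable families of subsets of the sets $\mathcal S_n$. For an integer $\kappa\ge0$, let $\mathcal K_{n,\kappa}$ consist of the pairs $(x',\lambda')\in\mathcal S_n$ with $\lambda'\ge0$ and index at most $\kappa$. For a basic ball $V$, let $\mathcal K_{n,V}$ consist of the pairs $(x',\lambda')\in\mathcal S_n$ such that $x'\in V$ and
$$\text{no }y\in V\text{ with }g'(y)\text{ onto satisfies }g(y)=g(x')\text{ and }f(y)<f(x').\tag{4.2}$$
The bound on the index is a closed condition. So is (4.2), by the submersion theorem. Thus all these sets are Borel. Let $Z$ be the union of the null set of Theorem 3.3 and the values of $g$ at the nontypical pairs of these sets. Fix $u\notin Z$.

*Necessity.* Let $x$ be a local solution, and let $\lambda$ be a multiplier given by Theorem 3.3. Then $(x,\lambda)$ belongs to some $\mathcal K_{n,V}$ and is typical for it.

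Apply Lemma 3.2(c) to the map $g:x+X\to u+N$. In view of Lemma 3.5(a), there are points $x^*\in x+X$, arbitrarily close to $x$, such that
$$g'(x^*)X=N\quad\text{and}\quad g(x^*)=g(x')\text{ for some }(x',\lambda)\in\mathcal K_{n,V}.$$
If $N=\{0\}$, we simply take $x^*=x$. Since $L(\cdot,\lambda)$ is constant on $x+X$, we also have $f(x^*)=f(x')$. Hence (4.2) holds with $x^*$ in place of $x'$.

Suppose that $e\in\mathcal T$ and $\langle e,\bar Qe\rangle<0$. By (3.9), $P_{N^\perp}B$ maps onto $N^\perp$. So, for $x^*$ near $x$, the maps $P_{N^\perp}g'(x^*)$ have uniformly bounded right inverses. It follows that $g'(x^*)$ is onto $\mathbb R^m$. It also follows that, for $x^*$ close enough to $x$, there is $e^*$ near $e$ with
$$g'(x^*)e^*\in N,\qquad\langle e^*,\bar Qe^*\rangle<0.$$
After subtracting an element of $X$, we may assume that $g'(x^*)e^*=0$.

The implicit function theorem gives a curve $y_t=x^*+te^*+O(t^2)$ with $g(y_t)=g(x^*)$. The pair $(x^*,\lambda)$ is stationary, so by (2.1),
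$$f(y_t)-f(x^*)=\tfrac12t^2\langle e^*,\bar Qe^*\rangle+O(t^3)<0$$
for small $t>0$. Since $y_t\in V$ and $g'(y_t)$ is onto, this contradicts (4.2). Thus (4.1) holds.

*Sufficiency.* Let $\lambda$ be a multiplier satisfying (4.1). The index $\kappa$ of $\bar Q$ is at most $m$. If $\kappa=0$, then $x$ is a global solution by (2.1), so assume that $\kappa\ge1$. The pair $(x,\lambda)$ belongs to some $\mathcal K_{n,\kappa}$ and is typical for it. Take $M$ and $R$ from Lemma 3.5 and Theorem 3.6. We first prove that
$$\langle e,\bar Qe\rangle\ge Be\cdot MBe\quad\text{for all }e\in\mathcal H.\tag{4.3}$$

A linear functional vanishing on $\mathcal T$ has the form $h\mapsto\mu\cdot Bh$ with $\mu\in N^\perp$. If it is continuous for $|\cdot|_\lambda$, then $\mu\in R$. By the Hahn–Banach theorem, $\mathcal T$ is therefore dense in $\ker P_RB$ for this seminorm. The form of $\bar Q$ is continuous for the same seminorm, so it is nonnegative on $\ker P_RB$.

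Given $e$, apply Lemma 3.5(b) with $w=Be$. By (3.6) and (3.8), along some sequence $t\downarrow0$,
$$P_RB(e-h_t/t)=P_Rq(h_t)/t+o(1)\to0.$$
Since $P_RB$ has finite rank, there are $z_t\to0$ in $\mathcal H$ such that $v_t=e+z_t-h_t/t$ lies in $\ker P_RB$. By (2.2) and (3.6), $\bar Qh_t/t\to B^*Mw$. Using (3.7), we obtain
$$0\le\langle v_t,\bar Qv_t\rangle\to\langle e,\bar Qe\rangle-2\,w\cdot Mw+w\cdot Mw.$$
This is (4.3).

Let $E$ be the negative spectral subspace of $\bar Q$, which has dimension $\kappa$. There is $\varepsilon>0$ such that $\langle e,Q(\lambda')e\rangle\le-\varepsilon\|e\|^2$ for all $e\in E$ and all $\lambda'$ near $\lambda$. If such a $Q(\lambda')$ has index at most $\kappa$, then
$$\langle h,Q(\lambda')h\rangle\ge-\varepsilon^{-1}\|P_EQ(\lambda')h\|^2\quad\text{for all }h.\tag{4.4}$$
Indeed, write $h=e+h'$ with $e\in E$ and $P_EQ(\lambda')h'=0$. The bound on the index gives $\langle h',Q(\lambda')h'\rangle\ge0$. Moreover $\langle e,Q(\lambda')e\rangle=\langle e,P_EQ(\lambda')h\rangle$, whence $\varepsilon\|e\|\le\|P_EQ(\lambda')h\|$. These facts give (4.4).

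Suppose now that there are feasible points $y_k\to x$ with $f(y_k)<f(x)$. Then $L(y_k,\lambda)<L(x,\lambda)$, so by (2.1) the numbers $t_k=\|P_E\bar Q(y_k-x)\|$ are positive. They tend to zero. By (4.3), the operator $P_EB^*MB$ is negative definite on $E$, and hence invertible there. Passing to a subsequence, we find $e\in E\setminus\{0\}$ such that, with $w=Be$,
$$P_E\bar Q(y_k-x)/t_k\to P_EB^*Mw,\qquad w\cdot Mw<0.$$

Take the pairs $(x_t,\lambda_t)\in\mathcal K_{n,\kappa}$ corresponding to this $w$, and put $t=t_k$. We have
$$Q(\lambda_t)(y_k-x_t)=\nabla_xL(y_k,\lambda_t)=\bar Q(y_k-x)+g'(y_k)^*(\lambda_t-\lambda).$$
By (3.6) and the choice of $w$, the projection of this vector onto $E$ is $o(t)$. Since $\lambda_t\ge0$ and $g(y_k)\le g(x)$, relations (2.1), (4.4) and (3.7) give
$$
\begin{aligned}
f(y_k)-f(x)&\ge L(y_k,\lambda_t)-L(x,\lambda_t)\\
&=\tfrac12\langle y_k-x_t,Q(\lambda_t)(y_k-x_t)\rangle-\tfrac12\langle h_t,Q(\lambda_t)h_t\rangle\\
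&\ge-\tfrac12t^2\,w\cdot Mw+o(t^2).
\end{aligned}
$$
The last expression is positive for large $k$, a contradiction. Hence $x$ is a local solution. $\square$

We next compare (S) with the classical conditions. The critical cone at $x$ is $C(x)=\{h:g_I'(x)h\le0,\ f'(x)h=0\}$. A quadratic form is *Legendre* if it is weakly lower semicontinuous and every weakly convergent sequence along which the values converge to the value at the limit converges strongly.

**Corollary 4.2.** *In the setting of Theorem 4.1, the following hold for almost every $u$.*

(i) *Every local solution $x$ has a Lagrange multiplier $\lambda$ such that $Q(\lambda)$ is nonnegative on $C(x)$.*

(ii) *If a feasible point $x$ has a Lagrange multiplier $\lambda$ such that $Q(\lambda)$ has finite-dimensional kernel and is nonnegative on $\ker g_I'(x)$, then* (S) *holds and $x$ is a local solution.*

(iii) *Suppose that $\dim\mathcal H<\infty$, or that the form of $Q$ is Legendre and all $Q_i$ are positive semidefinite. Then a feasible point $x$ is a local solution if and only if $Q(\lambda)$ is nonnegative on $C(x)$ for some Lagrange multiplier $\lambda$. The same is true with $\ker g_I'(x)$ in place of $C(x)$.*

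*Proof.* Again we may assume that all constraints are active.

(i) Take a multiplier satisfying (S), and the matrix $M$ from the proof of sufficiency. We have $\lambda-tMw+o(t)\ge0$ for every $w$, so the $i$th row of $M$ vanishes when $\lambda_i=0$. For $h\in C(x)$ we have $(Bh)_i=0$ when $\lambda_i>0$. Hence $Bh\cdot MBh=0$, and (4.3) applies.

(ii) Let $\mathcal K$ be the set of pairs in $\mathcal S_n$ with $\dim X<\infty$ and $BX\ne N$. The projection $P_X$ is the strong limit of $(\mathrm{Id}+jQ(\lambda)^2)^{-1}$ as $j\to\infty$. So $P_X$, in the strong topology, and its trace $\dim X$ are Borel functions of $\lambda$. The relation $BX\ne N$ means that there are $k$ and $\mu$ with $\bar Qk=0$, $P_XB^*\mu=0$ and $\mu\cdot q(k)\ne0$. Thus $\mathcal K$ is a Souslin set.

If $\mathcal K$ had a typical pair, Lemma 3.5(a) would contradict the finite-dimensional Sard theorem for $g:x+X\to u+N$. So the values of $g$ on $\mathcal K$ form a null set, which we exclude for every $n$. A pair as in (ii) has finite index, and therefore satisfies $BX=N$. Then $\mathcal T=\ker B+X$, and (4.1) follows.

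(iii) In both cases the form of $Q(\lambda)$ is Legendre for $\lambda\ge0$, so the kernel of $Q(\lambda)$ is finite-dimensional. Also $\ker g_I'(x)\subset C(x)$ whenever a multiplier exists. Now apply (i) and (ii). $\square$

*Remark 4.3.* Theorem 4.1 remains true if some constraints are equalities. One omits their slack variables in Theorem 3.3 and imposes no sign on their multipliers. The proof is otherwise unchanged.

The next example shows that the span in (S) is needed. It has three convex constraints, linearly independent gradients and positive multipliers, yet the classical conditions fail to be sufficient on an open set of right-hand sides. Like Kupka's cubic example [13], it rests on a failure of Sard's theorem.

**Example 4.4.** For integers $k\ge0$ and $l\ge1$, put
$$r_{k,l}(s)=\frac{8^{-k}}{20\,l^2}\sum_{j=0}^l\frac1{j/l-s}.$$
Midway between two consecutive poles, $r'_{k,l}<8^{-k}/2$, because $\sum_{j\in\mathbb Z}(j-\frac12)^{-2}<10$. So between any two consecutive poles $r'_{k,l}$ takes every value $\ge8^{-k}/2$. By the Cauchy–Schwarz inequality,
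$$r_{k,l}^2\le8^{-k}r'_{k,l}/l.\tag{4.5}$$

We construct two series $d_\nu=\sum_{k\ge0}r_{k,l(k,\nu)}$, $\nu=1,2$, by adding terms to them alternately. Let $O=[2,3]^2\times[1,2]$. When $d_\nu$ has $k_\nu$ terms, put
$$e_u(s)=d_1(s_1)+d_2(s_2)-u_1s_1-u_2s_2+u_3.$$
We maintain the following property. For each $u\in O$ there is $s\in(0,1)^2$, with $s_\nu$ not a pole of $d_\nu$, such that for $\nu=1,2$,
$$e_u(s)=0,\qquad1<-8^{k_\nu}\partial_\nu e_u(s)<4,\qquad r'_{k,l(k,\nu)}(s_\nu)<4\cdot8^{-k}\quad(k<k_\nu).\tag{4.6}$$
For empty sums, take $s_1=s_2=u_3/(u_1+u_2)$.

We claim that the property survives the addition of $r_{k_1,l}$ to $d_1$ when $l$ is large. Otherwise it fails at points $u^l\to u\in O$ along a sequence $l\to\infty$. Let $s$ satisfy (4.6) for $u$ before the addition. Choose $s_1^l\to s_1$ with
$$r'_{k_1,l}(s_1^l)=-\partial_1e_u(s)-2\cdot8^{-k_1-1}\in\big(\tfrac34\,8^{-k_1},\ \tfrac{15}4\,8^{-k_1}\big).$$
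By (4.5), $r_{k_1,l}(s_1^l)\to0$. Since $\partial_2e_u(s)\ne0$, there are $s_2^l\to s_2$ such that the new function $e_{u^l}$ vanishes at $(s_1^l,s_2^l)$. Its first partial derivative there tends to $-2\cdot8^{-k_1-1}$, and the other strict inequalities persist. This contradicts the choice of $u^l$. The same argument applies to $d_2$.

Now fix $u\in O$ and take a cluster point $s\in[0,1]^2$ of the points given by (4.6) at the successive stages. The last bounds in (4.6) keep $s_\nu$ away from each pole. Together with (4.5), they allow us to pass to the limit term by term. For the full series, with termwise derivatives, we get $d_\nu'(s_\nu)=u_\nu$ and $e_u(s)=0$.

Write $d_\nu(s)=\sum_ib_{\nu i}^2/(\tau_{\nu i}-s)$, where $b_\nu\in\ell^2$, $b_{\nu i}>0$ and $\tau_{\nu i}\in[0,1]$. Define
$$\varphi_\nu(z)=\sum_i(\tau_{\nu i}z_i^2-2b_{\nu i}z_i),\qquad\bar z^\nu_i=\frac{b_{\nu i}}{\tau_{\nu i}-s_\nu}.$$
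Then $\|\bar z^\nu\|^2=u_\nu$, $\nabla\varphi_\nu(\bar z^\nu)=2s_\nu\bar z^\nu$ and $\varphi_\nu(\bar z^\nu)=s_\nu u_\nu-d_\nu(s_\nu)$. In particular $\varphi_1(\bar z^1)+\varphi_2(\bar z^2)=u_3$.

On $\mathcal H=\ell^2\times\ell^2\times\mathbb R^3$, consider
$$g(z^1,z^2,y)=\big(\|z^1\|^2,\ \|z^2\|^2,\ \varphi_1(z^1)+\varphi_2(z^2)\big)+y,$$
$$f=2y_1^2+2y_2^2-y_3^2-g_1-g_2-g_3.$$
At $x=(\bar z^1,\bar z^2,0)$ we have $g(x)=u$, and $g'(x)$ is onto. The multiplier is $\lambda=(1,1,1)$, and $L=2y_1^2+2y_2^2-y_3^2$. On $C(x)=\ker g'(x)$ we have $y_3=s_1y_1+s_2y_2$, so $Q(\lambda)$ is nonnegative there.

Nevertheless, $x$ is not a local solution. Rotate $\bar z^1$ slightly in the plane of two coordinates with $\tau_{1i}=0$ and $\tau_{1j}=1$. This preserves the norm, while $\varphi_1$ varies as a nonconstant trigonometric polynomial. Restoring $g=u$ by a choice $y=(0,0,y_3)$ lowers $f$ by $y_3^2>0$. Condition (S) detects this: here $q(\ker Q(\lambda))$ spans $\mathbb R^3$, so (S) fails.

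The exceptional set in Theorem 4.1 is needed for both implications.

**Example 4.5.** The solution of $\min\{x:x^2\le0\}$ has no multiplier. For the other implication, consider
$$\min\{x_2-x_1^2+x_1x_2:\ x_1^2-x_2\le0\}.$$
The origin has the multiplier $\lambda=1$, with $L=x_1x_2$. The Hessian is invertible, and its form vanishes on $\{h_2=0\}$. So (S) holds. But $f(t,t^2)=t^3$, and the origin is not a local solution.

Finally, Theorem 4.1 fails without separability, even for two convex constraints.

**Example 4.6.** Let $E\subset(0,1)$ be compact, nowhere dense and of positive measure. Define a strictly convex function $\phi$ on $[0,1]$ by $\phi''(\sigma)=\operatorname{dist}(\sigma,E)$ and $\phi(0)=\phi'(0)=0$. On the nonseparable space $\ell^2([0,1])\times\mathbb R$, put
$$g_1=\sum_\sigma z_\sigma^2,\qquad g_2=\sum_\sigma\sigma z_\sigma^2+y,\qquad f=\sum_\sigma\phi(\sigma)z_\sigma^2-\tfrac12y^2-g_2.$$
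For $r>0$ and $s\in E$, take $x=(\sqrt r\,\mathbf 1_{\{s\}},-\phi'(s))$ and $u=g(x)=(r,rs-\phi'(s))$. The Jacobian of $(r,s)\mapsto u$ equals $r$ at these points, so the values $u$ fill a set of positive measure.

The vector $\lambda=(s\phi'(s)-\phi(s),\,1-\phi'(s))$ is a multiplier, with
$$L=\sum_\sigma\big[\phi(\sigma)-\phi(s)-\phi'(s)(\sigma-s)\big]z_\sigma^2-\tfrac12y^2-\phi'(s)y.$$
The span in (S) is $\mathbb R(1,s)$. The directions tested in (S) are those with zero $y$-component, so (S) holds.

Now transfer a small amount $\varepsilon>0$ from $z_s^2$ to $z_\sigma^2$, and subtract $\varepsilon(\sigma-s)$ from $y$. This preserves $g$. Since $\phi''(s)=0$, it changes $f$ by
$$\varepsilon\,o\big((\sigma-s)^2\big)-\tfrac12\varepsilon^2(\sigma-s)^2,$$
which is negative for $\sigma\ne s$ close to $s$. As $\varepsilon$ is arbitrarily small, $x$ is not a local solution.

## 5. Conclusions

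For a quadratic program with finitely many quadratic constraints in a separable Hilbert space, and for almost every right-hand side, the existence of a Lagrange multiplier satisfying (S) characterizes all local solutions. At the price of a null set of right-hand sides, this removes the convexity, regularity and flatness assumptions of [8], and it needs no Legendre or coercivity hypothesis in their place. The examples show that the curvature term in (S), the exceptional set and separability are each required.

## References

[1] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire **13** (1996), 635–690.

[2] A. V. Arutyunov, *Second-order conditions in extremal problems. The abnormal points*, Trans. Amer. Math. Soc. **350** (1998), 4341–4365.

[3] E. M. Bednarczuk and G. Bruccola, *On global solvability of a class of possibly nonconvex QCQP problems in Hilbert spaces*, arXiv:2302.07004.

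[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J. M. Borwein, *Necessary and sufficient conditions for quadratic minimality*, Numer. Funct. Anal. Optim. **5** (1982), 127–140.

[6] L. Caravenna and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, J. Funct. Anal. **258** (2010), 3604–3661.

[7] L. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math. **34** (1980), 315–332.

[8] V. V. Dong, *Optimality conditions for quadratic programming problems in Hilbert spaces*, Taiwanese J. Math. **25** (2021).

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

[10] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.

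[11] S. Gonzalez Zerbo, A. Maestripieri and F. Martínez Pería, *Quadratic programming with one quadratic constraint in Hilbert spaces*, arXiv:2303.05204.

[12] M. Grillakis, J. Shatah and W. Strauss, *Stability theory of solitary waves in the presence of symmetry, II*, J. Funct. Anal. **94** (1990), 308–348.

[13] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc. **16** (1965), 954–957.

[14] D. G. Larman, *On a conjecture of Klee and Martin for convex bodies*, Proc. London Math. Soc. (3) **23** (1971), 668–682.

[15] A. Lerario, L. Rizzi and D. Tiberio, *Sard properties for polynomial maps in infinite dimension*, arXiv:2407.02296.

[16] J. H. Maddocks, *Restricted quadratic forms and their application to bifurcation and stability in constrained variational principles*, SIAM J. Math. Anal. **16** (1985), 47–68.

[17] A. Majthay, *Optimality conditions for quadratic programming*, Math. Programming **1** (1971), 359–365.

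[18] M. Song, H. Liu and Y. Xia, *On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints*, arXiv:2107.05816.

[19] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. **4** (1979), 425–430.

[20] J. Wang, M. Song and Y. Xia, *On local minimizers of generalized trust-region subproblem*, arXiv:2108.13729.
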